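# Learning Economic Control under Bounded Disturbances: The Sharp Regret Exponent for Lipschitz Plants with a Lipschitz Bias Function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the economic cost of learning to control an unknown nonlinear plant under bounded worst-case disturbances. The plant has $n$ states and $m$ inputs, $d=n+m$, and runs without resets in a known compact invariant set. The benchmark is the min–max average cost that can be guaranteed from all initial states when the model is known. We design a clustering-based controller that uses no model, Lipschitz constant or disturbance bound. If the dynamics, cost and input constraints are continuous, its long-run average cost does not exceed the benchmark. If the dynamics, the cost and a bias function are Lipschitz, its regret over $T$ steps is $O(T^{d/(d+1)}\ln^4T)$. The main result is that this exponent is optimal. On the cube $[-1,1]^d$, for Lipschitz constants at least $11\sqrt n$ and every disturbance bound in $(0,1/4]$, every controller has worst-case regret at least $T^{d/(d+1)-o(1)}$. This remains true for randomized controllers that know the constants and hold arbitrarily many disturbed offline data. Without disturbances, a controller that knows the Lipschitz constant attains $O(T^{(d-1)/d}\ln^2T)$.

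**Keywords:** Nonlinear systems · Economic control · Robust control · Learning control · Regret

## 1 Introduction

Economic Model Predictive Control (EMPC) is judged by the cost accumulated in closed loop. For known models, average performance bounds are available with and without terminal conditions [2, 3], and min–max formulations cover bounded disturbances [4]. For unknown models, set membership identification and Kinky Inference (KI) give deterministic error bounds from a Lipschitz prior [5, 6].

Xiong, He and Du [1] combined these lines. They fit a Lipschitz kernel predictor on each cluster of an offline data set and treat its error as a disturbance in an input-to-state stabilizing EMPC. Their deterministic error bound stays above twice the disturbance bound, however many data are used. They identify the unknown Lipschitz constant and disturbance bound as open issues, and propose online learning as future work. This raises a basic question: can learning recover the economic performance of the best robust controller that knows the plant, and what must be paid on the way?

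Existing online results address other settings. Zuliani et al. [7] study convergence of adaptive MPC with KI. Ho et al. [8] bound the number of specification violations, given a compact model class and a robust controller for each model. Yang et al. [9] obtain regret bounds for episodic, disturbance-free problems with known Lipschitz constants. For episodic stochastic problems, Song and Sun [10] obtain the exponent $(d+1)/(d+2)$. The closest benchmark to ours is the game value used by Wei et al. [11] and Appel and Kosoy [12]. Their reinforcement learning bounds concern finite state spaces, and the general upper and lower bounds in [12] do not match. To our knowledge, the optimal rate for Lipschitz plants with bounded disturbances was not known.

The contributions are as follows.

1) A parameter-free controller attains the known-model min–max average cost for every continuous problem on a known compact invariant set. No dissipativity or controllability is needed. Further constraints are violated with vanishing frequency, provided some feedback law violates them only boundedly often, with a positive robustness margin.

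2) For Lipschitz problems with a Lipschitz bias function, the minimax regret is $T^{d/(d+1)+o(1)}$, under the normalization stated in the abstract. The lower bound is the main result. It constructs a single plant on which the disturbance forces the controller to search the same region again and again.

3) Without disturbances the exponent on this class is at most $(d-1)/d$. An arbitrarily small fixed disturbance bound therefore changes the order of the learning cost.

Several tools are borrowed. The table update and its telescoping analysis come from worst-case Q-learning and minimax real-time search [13, 14]. The counters resemble progress measures for games [15, 16]. Hiding one good input in a grid is standard for Lipschitz bandits [17]. The rule for the target cost in Section 3 and the recursive construction in Section 4 are the new ingredients.

Section 2 states the problem. Section 3 develops the controller, and Section 4 proves the lower bound. Section 5 treats two special classes, and Section 6 concludes.

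***Notation:*** $\|\cdot\|$ is the 2-norm, $a_+=\max\{a,0\}$, $I_a^b=\{a,\dots,b\}$, and $\mathbf e_1$ is the first unit vector. Rounding to a finite set selects a nearest point by a fixed rule.

## 2 Problem description and preliminary

Consider the system
$$x_{k+1}=f(z_k)+\delta_k,\qquad z_k=(x_k,u_k)\in\mathcal Z,\qquad\|\delta_k\|\le\bar\delta,\tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, $n,m\ge1$, and $d=n+m$. The map $f$ is unknown. The disturbance may depend on the past and on the current input. The economic stage cost is a known function $\ell:\mathcal Z\to[0,1]$.

**Assumption 1.** The set $\mathcal Z\subseteq[-1,1]^d$ is known and compact. Its projection $X$ onto the state space contains $f(z)+\delta$ for all $z\in\mathcal Z$ and $\|\delta\|\le\bar\delta$.

This assumption holds throughout. Write $U(x)=\{u:(x,u)\in\mathcal Z\}$. The set $\mathcal Z$ represents constraints certified beforehand, which are never violated. Any further operating constraint is a known set $\mathcal S\subseteq\mathcal Z$, and $g$ denotes the indicator of $\mathcal Z\setminus\mathcal S$.

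Define
$$(\mathcal Bh)(x)=\inf_{u\in U(x)}\Big[\ell(x,u)+\sup_{\|\delta\|\le\bar\delta}h(f(x,u)+\delta)\Big].$$
Then $V_N=\mathcal B^N0$ is the known-model min–max cost over $N$ steps. The sequence $\sup_XV_N$ is subadditive, so
$$\rho^*=\lim_{N\to\infty}\frac1N\sup_XV_N=\inf_{N\ge1}\frac1N\sup_XV_N$$
exists. No controller can guarantee a $T$-step cost below $T\rho^*$ uniformly over the initial states. The regret is
$$\operatorname{Reg}(T)=\sum_{k<T}\ell(z_k)-T\rho^*.$$

**Definition 1.** A problem belongs to $\mathcal P(L)$ if $f$ and $\ell$ are $L$-Lipschitz and some $L$-Lipschitz *bias function* $h:X\to\mathbb R$ satisfies $\mathcal Bh\le h+\rho^*$.

**Definition 2.** A feedback law $\kappa(x)\in U(x)$ is *$(\eta,\rho,H)$-admissible* if all sequences $(x_k,z_k)\in X\times\mathcal Z$ with
$$\|z_k-(x_k,\kappa(x_k))\|\le\eta,\qquad\|x_{k+1}-f(z_k)\|\le\bar\delta$$
satisfy, for every $t\ge0$,
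$$\sum_{k<t}g(z_k)\le H,\qquad\sum_{k<t}(\ell(z_k)-\rho)\le H.\tag{2}$$

Such a law may be discontinuous and may be designed with full knowledge of the plant. Note that (2) forces $\rho\ge0$.

**Lemma 1.** Let $\mathcal S=\mathcal Z$.

(a) In $\mathcal P(L)$, some law is $(\eta,\ \rho^*+(L+L^2)\eta,\ 2\sqrt nL)$-admissible for every $\eta>0$.

(b) Suppose that $f$ and $\ell$ are continuous and $U(\cdot)$ is continuous in the Hausdorff distance. For every $\rho>\rho^*$, some law is $(\eta,\rho,H)$-admissible with $\eta>0$ and $H<\infty$.

**Proof.** Let $h$ be continuous with $\mathcal Bh\le h+\rho_0$, and let $\kappa$ attain the infimum in $\mathcal Bh$. Let $\omega$ be the modulus of continuity of $z\mapsto\ell(z)+\max_\delta h(f(z)+\delta)$. The sequences in Definition 2 satisfy
$$\ell(z_k)+h(x_{k+1})\le h(x_k)+\rho_0+\omega(\eta).$$
Hence $\kappa$ is $(\eta,\rho_0+\omega(\eta),\max h-\min h)$-admissible, which gives (a).

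For (b) we use a standard construction for monotone maps (cf. [18]). Choose $N$ with $\rho_0=\max V_N/N<\rho$, and put $h=\min_{0\le k<N}(V_k-k\rho_0)$. The functions $V_k$ are continuous, so $h$ is continuous. Since $V_N-N\rho_0\le0=V_0$,
$$\mathcal Bh\le\rho_0+\min_{1\le k\le N}(V_k-k\rho_0)\le\rho_0+h.$$
Taking $\eta$ small completes the proof. □

## 3 Clustering-based online learning

### 3.1 Algorithm design

The controller sets a target for the average cost and learns, for each cluster, the reserve needed to meet it. An excessive reserve proves that the target is too low.

Partition $\mathcal Z$ into $K$ clusters, and let $[z]$ be the cluster of $z$. Fix $H\ge1$. A *reserve* is a pair $(\nu,e)$ with an integer $\nu\ge0$ and $e\in[0,H]$. Reserves are ordered lexicographically. For $g\in\{0,1\}$ and $c\le1$, set
$$(\nu,e)\boxplus(g,c)=\begin{cases}(\nu+g,\ (e+c)_+),&e+c\le H,\\(\nu+g+1,\ 0),&e+c>H.\end{cases}$$
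This operation is nondecreasing in $(\nu,e)$ and in $c$. For a table $q$ that assigns a reserve to each cluster, put
$$v_q(x)=\min_{u\in U(x)}q([(x,u)]).$$

---

**Algorithm 1: Learning controller for $T$ steps**

Step 1. Set $G=1+\ln T$, $\mu=1+1/G$, $q\equiv(0,0)$ and $a=p=k=0$.

Step 2. Set the target $r_k=a+\mu^p/(k+1)$. Apply an input $u_k$ attaining $v_q(x_k)$, and measure $x_{k+1}$.

Step 3. Replace $q([z_k])$ by
$$\max\big\{q([z_k]),\ v_q(x_{k+1})\boxplus(g(z_k),\ell(z_k)-r_k)\big\}.$$

Step 4. If the first component of $v_q(x_{k+1})$ now exceeds $H$, *restart*: set $a=r_k$, increase $p$ by one, and set $q\equiv(0,0)$.

Step 5. Increase $k$ by one and return to Step 2.

---

A restart affects only the controller's memory. The restarts divide time into *runs*, and $r_k$ decreases within each run.

### 3.2 Properties of the algorithm

**Lemma 2.** Suppose that an $(\eta,\rho,H)$-admissible law $\kappa$ exists and that all clusters have diameter at most $\eta$. A restart at step $k$ implies $r_k<\rho$.

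**Proof.** Let the two components of $\Phi(x)$ be the suprema of the two sums in (2), over all $t\ge0$ and all sequences starting from $x$. Both lie in $[0,H]$. If $\|z-(x,\kappa(x))\|\le\eta$ and $\|y-f(z)\|\le\bar\delta$, prepending this transition to sequences from $y$ gives
$$\Phi(y)\boxplus(g(z),\ell(z)-\rho)\le\Phi(x).\tag{3}$$

At the beginning of a run,
$$q([(x,\kappa(x))])\le\Phi(x)\quad\text{for all }x\in X.\tag{4}$$
This implies $v_q\le\Phi$. Suppose that (4) holds before a step with $r_k\ge\rho$. For every $x$ with $[(x,\kappa(x))]=[z_k]$, inequality (3) applies with $z=z_k$ and $y=x_{k+1}$. By monotonicity of $\boxplus$, Step 3 preserves (4), and no restart occurs.

A run that ends in a restart must therefore contain a target below $\rho$. Its last target is its smallest. □

**Lemma 3.** Over any initial part of a run,
$$\sum g(z_k)\le7KH,\qquad\sum(\ell(z_k)-r_k)\le17KH^2.$$

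**Proof.** Let the steps be $s,\dots,t$. Write $q_k$ for the table before step $k$, and $v_k=v_{q_k}$. For $k<t$, we have $v_k(x_{k+1})\le v_{k+1}(x_{k+1})$, and the first component of the latter is at most $H$. Hence all entries of $q_t$ have first component at most $H+2$.

Take either $\varphi(\nu,e)=\nu$ and $b_k=g(z_k)$, or $\varphi(\nu,e)=(H+1)\nu+e$ and $b_k=\ell(z_k)-r_k$. In both cases $\varphi$ is nondecreasing, and the definition of $\boxplus$ gives, for $k<t$,
$$\varphi(q_{k+1}([z_k]))\ge\varphi(v_k(x_{k+1}))+b_k.$$
Let $\Delta_k\ge0$ be the increase of $\varphi(q([z_k]))$ at step $k$. We have $q_k([z_k])=v_k(x_k)$ and $\varphi(v_{k+1})\le\varphi(v_k)+\Delta_k$. Thus
$$b_k\le2\Delta_k+\varphi(v_k(x_k))-\varphi(v_{k+1}(x_{k+1})).$$
Summing, and using $q_s\equiv(0,0)$ and $b_t\le1$, we obtain $\sum_{k=s}^tb_k\le1+2K\max\varphi(q_t)$. The maximum is at most $3H$ in the first case and $(H+1)(H+3)\le8H^2$ in the second. □

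**Lemma 4.** Let $\rho\in[0,1]$, and suppose that $r_k<\rho$ at every restart. For every $t\le T$, the first $t$ steps meet at most $2G^2$ runs, and $\sum_{k<t}(r_k-\rho)\le G$.

**Proof.** Suppose that restarts occur after $t_1<\dots<t_P\le t$ steps. The successive values of $a$ satisfy
$$a_0=0,\qquad a_{p+1}-a_p=\mu^p/t_{p+1},\qquad a_P\le\rho.$$
If $P\ge1$, then $\mu^{P-1}\le T$. Since $\ln\mu\ge1/(2G)$, it follows that $P+1\le2+2G\ln T\le2G^2$.

Exactly $t_{p+1}$ steps precede the increment $a_{p+1}-a_p$. Therefore
$$\sum_{k<t}(r_k-a_P)\le\mu^P\sum_{k<t}\frac1{k+1}-\sum_{p<P}t_{p+1}(a_{p+1}-a_p)\le\mu^PG-G(\mu^P-1)=G.$$
Since $a_P\le\rho$, the claim follows. □

### 3.3 Performance analysis

**Theorem 1.** Under the hypotheses of Lemma 2, Algorithm 1 satisfies
$$\sum_{k<t}g(z_k)\le14KHG^2,\qquad\sum_{k<t}(\ell(z_k)-\rho)\le35KH^2G^2$$
for every initial state, every disturbance sequence and every $t\le T$.

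**Proof.** We may assume $\rho\le1$, because $\ell\le1$. Lemma 2 verifies the hypothesis of Lemma 4. Add the bounds of Lemma 3 over at most $2G^2$ runs, and use $\sum(r_k-\rho)\le G$. □

The parameters are removed by a fixed schedule.

---

**Algorithm 2: Parameter-free learning controller**

For $i=1,2,\dots$, run Algorithm 1 for $2^i$ steps with $H=i$. The clusters are the intersections of $\mathcal Z$ with a uniform grid on $[-1,1]^d$ having $\lceil2^{i/(d+1)}\rceil$ cells per side.

---

**Theorem 2.** Under Assumption 1, Algorithm 2 has the following properties for every initial state and every disturbance sequence.

(a) If an $(\eta,\rho,H)$-admissible law exists with $\eta>0$, then for $T\ge2$,
$$\max\Big\{\sum_{k<T}g(z_k),\ \sum_{k<T}(\ell(z_k)-\rho)\Big\}\le C(d,\eta,H)\,T^{d/(d+1)}\ln^4T.$$

(b) If $\mathcal S=\mathcal Z$ and $f$, $\ell$, $U(\cdot)$ are continuous, then $\limsup_T\frac1T\sum_{k<T}\ell(z_k)\le\rho^*$.

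(c) If $\mathcal S=\mathcal Z$ and the problem belongs to $\mathcal P(L)$, then for $T\ge2$,
$$\operatorname{Reg}(T)\le C(d,L)\,T^{d/(d+1)}\ln^4T.$$

**Proof.** Epoch $i$ has $O(2^{id/(d+1)})$ clusters, of diameter at most $\eta_i=2\sqrt d\,2^{-i/(d+1)}$. Once $i\ge H$ and $\eta_i\le\eta$, Theorem 1 bounds its contribution to either sum by $O(i^42^{id/(d+1)})$. The earlier epochs have bounded total length, and only epochs with $2^i\le T+1$ occur. This proves (a).

Part (b) follows from (a) and Lemma 1(b), applied to each $\rho>\rho^*$.

For (c), apply Lemma 1(a) with $\eta=\eta_i$ in each epoch $i\ge2\sqrt nL$. The additional regret in that epoch is $(L+L^2)\eta_i2^i=O(2^{id/(d+1)})$. □

**Remark 1.** Algorithm 2 is a one-step scheme with a learned cost-to-go. It does not identify $f$, which may be impossible under (1). Nevertheless, its benchmark is the optimum for the true disturbance bound, with no enlargement for model error.

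## 4 A lower bound for all controllers

**Theorem 3.** Let $\mathcal S=\mathcal Z=[-1,1]^d$ and $0<\bar\delta\le1/4$. There is a constant $C=C(n,m,\bar\delta)$ such that, for every sufficiently large $T$, there exist a cost $\ell$, an initial state and a finite family of plants with the following properties.

(a) Every member satisfies Assumption 1 and belongs to $\mathcal P(11\sqrt n)$, with $\rho^*=1/2$.

(b) For every controller, possibly randomized and knowing $T$, $\ell$, $\bar\delta$ and the family, some member and some causal disturbance strategy give
$$\mathbb E\operatorname{Reg}(T)\ge T^{d/(d+1)}\exp\big(-C\sqrt{\ln T}\big).$$

(c) The point $-\bar\delta\mathbf e_1$ is a possible successor of every $z\in\mathcal Z$ under every member.

By (c), the disturbance can make all offline experiments return the same output. Thus (b) also holds for controllers with arbitrarily many offline data.

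Hiding a gain $\varepsilon$ in one of $\varepsilon^{-d}$ cells would force about $\varepsilon^{-d}$ wasted steps, which gives only the exponent $(d-1)/d$. We force nearly $1/\varepsilon$ such searches. The difficulty is that one Lipschitz plant must explain all the observations, and one feedback law must be optimal throughout.

The plant will cycle through $N$ stages, and one cycle is called an *episode*. We work in enlarged coordinates and rescale in Subsection 4.4.

### 4.1 Construction of the stages

Fix an integer $D\ge1$ and a positive multiple $b$ of 4. Put
$$J=b/2,\quad M=(16b)^D,\quad\gamma_s=(16b)^{D-s},\quad\beta_s=2^{D+2-s},\quad\chi=2^{D+3}b,\quad R=\chi M,$$
$$\Gamma=\{2,4,\dots,2M\},\qquad N=D+3+\lceil\log_2(2M\sqrt n)\rceil.$$

A *word* of length $s\in I_0^D$ is a sequence $w=(j_1,i_1)\cdots(j_s,i_s)$ with $j_t\in I_0^J$ and $i_t\in I_1^b$. The disturbance will choose the $j_t$, and the controller the $i_t$. Define
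$$A(w)=\chi\sum_ti_t\gamma_t,\qquad\lambda(w)=\sum_tj_t\gamma_t,\qquad Y(w)=A(w)-\beta_{s+1}\lambda(w).$$
For a word $w$ of length $s-1<D$ and $j\in I_1^J$, put
$$y(w,j)=Y(w)-\beta_sj\gamma_s.$$
The numbers $A(w)$, $Y(w)$ and $y(w,j)$ all lie in $[-R,R/8]$.

The hidden parameter $\theta$ consists of:

- an injection $\sigma_w:I_1^J\to I_1^b$ for each word of length less than $D$;
- a point $\tau_w(\xi)\in\Gamma^m$ for each word of length $D$ and each $\xi\in\Gamma^{n-1}$.

For $n=1$ there is a single, empty, $\xi$.

The empty word is *genuine*, and $v(j,\sigma_v(j))$ is genuine whenever $v$ is genuine and $j\in I_1^J$. No other words are genuine. A word is *late* if it has a prefix $v(j,\sigma_v(j'))$ with $v$ genuine and $j'<j$.

Consider a genuine word $v'=v(j',i')$ of length $s$. Let $\mathcal I_{v'}$ be the interval of those $y\le Y(v)$ for which $y(v,j')$ is a nearest point among $y(v,1),\dots,y(v,J)$. For fixed $v$, these intervals cover $(-\infty,Y(v)]$. Moreover,
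$$\operatorname{dist}(y(v,j),\mathcal I_{v'})\ge\beta_{s+1}\gamma_s|j-j'|.\tag{5}$$

For a word $v$ of length $D$, let $\mathcal E_v$ be the set of pairs $(\xi,\tau_v(\xi'))$, where $\xi\in\mathbb R^{n-1}$ and $\xi'$ is any point of $\Gamma^{n-1}$ nearest to $\xi$. Put $\psi_v=\min\{1,\operatorname{dist}(\cdot,\mathcal E_v)\}$. For every $\xi$, some $u\in\Gamma^m$ has $\psi_v(\xi,u)=0$. If $\xi\in\Gamma^{n-1}$ and $u$ does not round to $\tau_v(\xi)$, then $\psi_v(\xi,u)=1$.

The local state is $(y,\xi)\in[-R,R]\times\mathbb R^{n-1}$. Stage $s$ has a cost $c_s$, an upper bound $F_s$ for the next $y$, and a nominal value $\Xi_s$ for the next $\xi$. Unless stated otherwise, $c_s=0$ and $\Xi_s=0$. Below, $u^1$ is the first component of $u$.

*Selection stages $s\in I_1^D$.* With $v'=v(j',i')$ ranging over the genuine words of length $s$,
$$F_s=\min\Big\{R,\ \min_{v'}\big[Y(v')+2\operatorname{dist}(y,\mathcal I_{v'})+4|u^1-\chi\gamma_si'|\big]\Big\},$$
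$$c_s=\min\Big\{0,\ \min_{i\in I_1^b}\big[2|u^1-\chi\gamma_si|-\chi\gamma_si\big]\Big\}.$$

*Stage $D+1$.* Set $F_{D+1}=\min\{R,y+1\}$.

*Doubling stages $s\in I_{D+2}^{N-2}$.* Set $F_s=y$, and let $\Xi_s$ be $2\xi$ clipped componentwise to $[-R,R]$.

*Test stage $N-1$.* With $v$ ranging over the genuine words of length $D$,
$$F_{N-1}=\min\Big\{R,\ \min_v\big[A(v)+2(y-Y(v)-1)_++\psi_v(\xi,u)\big]\Big\}.$$

*Stage $N$.* Set $F_N=0$ and $c_N=y$.

All $F_s$ and $c_s$ take values in $[-R,R]$. The costs do not depend on $\theta$. Stage indices are read cyclically.

**Lemma 5.** There are $2^{D+1}$-Lipschitz functions $h_s:[-R,R]\to[-2R,2R]$ such that, for every stage and every $(y,\xi)$,
$$\min_{u\in[0,R]^m}\Big[c_s+\max_{-R\le y'\le F_s}h_{s+1}(y')\Big]\le h_s(y).\tag{6}$$

**Proof.** Set $h_N(y)=y$, and define $h_{N-1},\dots,h_1$ by equality in (6). Since $\min_u\psi_v=0$, these functions do not depend on $\xi$. A running maximum does not increase a Lipschitz constant. Only the $D$ selection stages and the test stage can increase it, each by a factor of two. The range bound follows from $-\chi b\gamma_s\le c_s\le0$ at the selection stages and $\chi b\sum_s\gamma_s\le R$.

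We claim that
$$h_s(y)\le A(v)\quad\text{if $v$ is genuine of length }s-1\le D\text{ and }y\le Y(v).$$
For $s=D+1$, the state reaches the test with $y\le Y(v)+1$. An input with $\psi_v=0$ then gives $F_{N-1}\le A(v)$.

For $s\le D$, choose a genuine $v'=v(j',i')$ with $y\in\mathcal I_{v'}$, and take $u^1=\chi\gamma_si'$. Then $F_s\le Y(v')$ and $c_s\le A(v)-A(v')$. The claim follows by backward induction.

For the empty word, the claim says that $h_1\le0$ on $[-R,0]$. This is (6) for $s=N$. □

### 4.2 The disturbance strategy

The strategy marks pairs $(w,\xi)$ as *solved*, where $w$ has length $D$ and $\xi\in\Gamma^{n-1}$. Initially no pair is solved. A word of length $D$ is *finished* when all its pairs are solved. A shorter word $w$ is finished when all $w(j,\sigma_w(j))$, $j\in I_1^J$, are finished. Otherwise its *current index* is the least $j$ for which $w(j,\sigma_w(j))$ is unfinished.

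Each episode builds a word, starting from the empty one. The episode is initially *live* if the empty word is unfinished. Once it ceases to be live, it does not become live again.

1. At selection stage $s$ with word $w$, the state is $(y(w,j),0)$. Here $j$ is the current index of $w$ if the episode is live, and $j=1$ otherwise. Round $u^1$ to a point $\chi\gamma_si$ with $i\in I_1^b$.
   - If $i=\sigma_w(j')$ for some $j'<j$, the next word is $w(j'-1,i)$, and the episode ceases to be live.
   - Otherwise the next word is $w(j,i)$. The episode ceases to be live if this word is finished.

2. Let $w$ be the resulting word of length $D$. Stage $D+1$ starts from $(Y(w),0)$, and $y$ stays at $Y(w)$ until the test. Fix an ordering of $\Gamma^{n-1}$. If the episode is live, take the first $\xi$ with $(w,\xi)$ unsolved, and otherwise take the first point. At stage $D+1$, move the second component to $2^{-(N-D-3)}\xi$, which has norm at most 1. The doubling stages carry it to $\xi$.

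3. A *hit* occurs if the episode is live and the test input rounds to $\tau_w(\xi)$. In that case mark $(w,\xi)$ as solved. The next $y$ is $A(w)$ after a hit, or if the empty word was already finished. In all other cases it is $A(w)+1$.

By rule 1, no late word is ever produced. If $u^1$ rounds to $\chi\gamma_si$, then
$$2|u^1-\chi\gamma_si'|\ge\chi\gamma_s|i-i'|\quad\text{for all }i'\in I_1^b.\tag{7}$$
Hence $c_s\ge-\chi\gamma_si$, and the selection costs sum to at least $-A(w)$. It follows that **every episode has nonnegative cost, and its cost is at least 1 unless a hit occurs or the empty word is already finished.**

**Lemma 6.** Every move of this strategy satisfies $-R\le y'\le F_s$, where $y'$ is the next value of $y$.

**Proof.** Only the selection and test stages need an argument.

Let $w$ be a word produced by the strategy, and let $v\ne w$ be a genuine word of the same length. Suppose they first differ at position $t$. Put $\Delta A=A(w)-A(v)$ and $\Delta\lambda=\lambda(v)-\lambda(w)$. Since $\sum_{t'>t}\gamma_{t'}\le\gamma_t/(16b-1)$, we have $|\Delta\lambda|\le b\gamma_t$, and
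$$\text{either}\quad|\Delta A|\ge\chi\gamma_t/2\quad\text{or}\quad\Delta\lambda\ge\gamma_t/2.\tag{8}$$
The first alternative holds if the digits $i_t$ differ. If they agree, the digit $j_t$ of $w$ is the smaller one, because $w$ is not late. This gives the second alternative.

*Selection stage $s$.* Let the state be $y=y(w,j)$ and the next word be $w'=w(\hat j,i)$. We have $y'\le Y(w')\le R$. Fix a genuine $v'=v(j',i')$ of length $s$, and write $\beta=\beta_{s+1}\le2^D$. By (7), it suffices to prove
$$Y(w')-Y(v')\le2\operatorname{dist}(y,\mathcal I_{v'})+2\chi\gamma_s|i-i'|.\tag{9}$$
The left side equals
$$\Delta A+\beta\Delta\lambda+\chi\gamma_s(i-i')+\beta\gamma_s(j'-\hat j).$$

Suppose first that $w=v$, so that $\Delta A=\Delta\lambda=0$. If $i\ne i'$, then (9) follows from $\beta J\le\chi$. If $i=i'=\sigma_w(j')$, rule 1 gives $j'-\hat j=1$ when $j'<j$, and $j'-\hat j=j'-j$ otherwise. In both cases $j'-\hat j\le|j-j'|$, and (9) follows from (5).

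Suppose next that $w\ne v$. Since $t<s$, the number $e=\beta J\gamma_s$ is at most $\beta\gamma_t/32$. We have
$$y\ge Y(w)-2e,\qquad\mathcal I_{v'}\subseteq(-\infty,Y(v)],\qquad Y(w)-Y(v)=\Delta A+2\beta\Delta\lambda.$$
Thus it suffices to show
$$\Delta A+\beta\Delta\lambda+e\le2(\Delta A+2\beta\Delta\lambda-2e)_+.\tag{10}$$
In the second case of (8), $\beta\Delta\lambda\ge3e$, which gives (10). In the first case, $|\Delta A|\ge3\beta|\Delta\lambda|+5e$. If $\Delta A<0$, the left side of (10) is nonpositive. If $\Delta A>0$, the right side exceeds the left by at least $\Delta A+3\beta\Delta\lambda-5e\ge0$.

*Test stage.* Here $y=Y(w)$ and $y'\le A(w)+1\le R$. For a genuine $v\ne w$, it suffices to show
$$\Delta A+1\le2(\Delta A+2\Delta\lambda-1)_+.$$
In the second case of (8), the integer $\Delta\lambda$ is at least 1, and the inequality follows. In the first case, $|\Delta A|\ge4|\Delta\lambda|+3$, which proves it for either sign of $\Delta A$.

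It remains to check the term $v=w$ when $w$ is genuine and $y'=A(w)+1$. Such an episode started live. Both ways of ceasing to be live produce a nongenuine word. In the first, this follows from injectivity of $\sigma$ or from the digit 0. In the second, the chosen child is finished, whereas the child selected by $\sigma$ at the current index is not. Hence the episode is still live. There was no hit, so $\psi_w(\xi,u)=1$, as required. □

### 4.3 Duration of the search

**Lemma 7.** Choose all components of $\theta$ independently and uniformly. Against any controller, the first
$$E_0=\tfrac18(b^2/16)^DM^{d-1}$$
episodes have expected total cost at least $E_0/4$.

**Proof.** Fix the controller's random seed. A word can become finished only in a live episode that passes through it. In particular, $w(j,i)$ can become finished only while $j$ is the current index of $w$. The interaction can therefore be generated by reading $\theta$ only through two kinds of questions.

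- At a live test, ask whether $\tau_w(\xi)$ equals the rounded input.
- When $w(j,i)$ becomes finished, ask whether $\sigma_w(j)=i$. At this time $\sigma_w(1),\dots,\sigma_w(j-1)$ are already known.

Given all earlier answers, the unknown in a question is uniform on the values not yet excluded. After a positive answer it is not questioned again.

An unknown $\sigma_w(j)$ starts with at least $b/2$ possible values. Each of the first $b/4$ questions about it is therefore answered positively with conditional probability at most $4/b$. The number of unknowns that receive more than $b/4$ questions is at most $4/b$ times the number of questions. For each word length, the expected number of positive answers is thus at most $8/b$ times the expected number of questions.

Let $n_s$ count the finished words of length $s$ after $E_0$ episodes. Exactly $n_s$ questions concern the injections of words of length $s-1$, and finishing such a word takes $J$ positive answers. Hence
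$$\mathbb E\,n_{s-1}\le\frac8{bJ}\,\mathbb E\,n_s=\frac{16}{b^2}\,\mathbb E\,n_s.$$

The same argument, with threshold $M^m/2$, bounds the expected number of hits by $4E_0/M^m$. Finishing a word of length $D$ takes $M^{n-1}$ hits, so $\mathbb E\,n_D\le4E_0/M^{d-1}$. Consequently, the empty word is finished with probability
$$\mathbb E\,n_0\le(16/b^2)^D\cdot4E_0/M^{d-1}=1/2.$$
The expected total cost is at least $E_0/2-4E_0/M^m\ge E_0/4$. □

### 4.4 Proof of Theorem 3

We use McShane's theorem [19]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

*The plant.* Put $\varrho=6\sqrt nNR$ and $\varepsilon=\bar\delta/\varrho$. After dividing states and inputs by $\varepsilon$, the disturbance radius is $\varrho$ and the cube has half-width $1/\varepsilon\ge4\varrho$.

Let $\pi(1),\dots,\pi(N)$ list the odd elements of $I_1^N$ in increasing order, followed by the even ones in decreasing order. Then $|\pi(s+1)-\pi(s)|\le2$ cyclically. Put $o_s=4R\pi(s)$. *Zone $s$* consists of the states $x=(o_s+y,\xi)$ with $|y|\le R$. On it, define
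$$f=(o_{s+1}+F_s-\varrho,\ \Xi_s),\qquad\ell_0=c_s+o_s-o_{s+1},\qquad h=o_s+h_s(y).$$

Distinct zones $s,s'$ are at least $2R|\pi(s)-\pi(s')|$ apart. Between them, each component of $f$ differs by at most $22R|\pi(s)-\pi(s')|$. Also $|\ell_0|\le9R$. Hence, on the union of the zones, each component of $f$ is 11-Lipschitz and $\ell_0$ is 9-Lipschitz.

Extend these functions to the cube, using the same extension of $\ell_0$ for every $\theta$. Truncate the first component of $f$ to $[-\varrho,5NR-\varrho]$ and the others to $[-R,R]$. This changes nothing on the zones. Now $f$ is $11\sqrt n$-Lipschitz and $\|f+\varrho\mathbf e_1\|\le\varrho$. This proves (c). It also gives $\|f+\delta\|\le3\varrho$, so Assumption 1 holds.

*The bias function.* Extend $h$, as a function of the first coordinate, linearly between zones and constantly beyond them. It is $2^{D+1}$-Lipschitz. Since $|h_s|\le2R$, its values to the left of a zone do not exceed its value at that zone's left endpoint. The first coordinate of a successor from zone $s$ is at most $o_{s+1}+F_s$. Thus (6) gives
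$$\min_u\Big[\ell_0(x,u)+\max_{\|\delta\|\le\varrho}h(f(x,u)+\delta)\Big]-h(x)\le0\tag{11}$$
on the zones. The left side is $2^{D+5}$-Lipschitz in $x$. Therefore (11) holds on the whole cube when $\ell_0$ is replaced by
$$\ell_1=\ell_0-2^{D+5}\operatorname{dist}(x,\text{zones}).$$
The function $\ell_1$ is independent of $\theta$, is $2^{D+6}$-Lipschitz, and satisfies $|\ell_1|\le2^{D+8}\sqrt d/\varepsilon$.

*The disturbances.* Start from $(o_1+y(\varnothing,1),0)$, where $\varnothing$ is the empty word. By Lemma 6, each prescribed $y'$ is realized by the disturbance $(\varrho-F_s+y')\mathbf e_1$, whose norm is at most $\varrho$. At stage $D+1$ its norm is $\varrho-1$, which leaves room for the prescribed change of $\xi$. Hence the strategy of Subsection 4.2 respects the disturbance bound. The trajectory stays in the zones, and the sum of $\ell_1$ over an episode equals $\sum_sc_s$.

*Rescaling.* Return to the original coordinates. Put $\alpha=2^{-D-9}/\sqrt d$ and
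$$\ell(z)=\tfrac12+\alpha\varepsilon\,\ell_1(z/\varepsilon),\qquad\tilde h(x)=\alpha\varepsilon\,h(x/\varepsilon).$$
Both functions are 1-Lipschitz, $\ell$ takes values in $[0,1]$, and $\mathcal B\tilde h\le\tilde h+1/2$. Iterating this inequality gives $\rho^*\le1/2$. Conversely, the disturbance strategy forces a cost of at least $N/2$ in every episode, even if $\theta$ is known. Thus $\rho^*=1/2$, which proves (a).

If $NE_0\le T$, Lemma 7 shows that some $\theta$ gives
$$\mathbb E\operatorname{Reg}(T)\ge\alpha\varepsilon E_0/4-N.\tag{12}$$
Here the later complete episodes contribute nonnegative regret, and the term $N$ covers a final incomplete one.

Finally, choose
$$D=\lceil\sqrt{\ln T}\,\rceil,\qquad b=4\big\lfloor T^{1/(D(d+1))}/128\big\rfloor.$$
For large $T$, we have $(32b)^{D(d+1)}\le T\le(64b)^{D(d+1)}$, $\ln b\le D$ and $N=O(\ln T)\le2^D$. Hence $NE_0\le N(16b)^{D(d+1)}\le T$. Moreover,
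$$E_0\ge Te^{-O(D)},\qquad\alpha\varepsilon\ge T^{-1/(d+1)}e^{-O(D)}.$$
Substituting these bounds into (12) proves (b). □

Theorems 2(c) and 3 together determine the exponent.

**Corollary 1.** Let $\mathcal S=\mathcal Z=[-1,1]^d$, $L\ge11\sqrt n$ and $0<\bar\delta\le1/4$. The minimax expected regret over $\mathcal P(L)$, all initial states and all causal disturbances is $T^{d/(d+1)+o(1)}$. The exponent is the same whether or not the controller knows $L$ and $\bar\delta$.

## 5 Examples

### 5.1 Contractive plants

Let $\mathcal Z=X\times U$, and let $f$ and $\ell$ be $L_1$-Lipschitz. Suppose that $f$ is $\zeta$-Lipschitz in $x$ with $\zeta<1$. By induction, every $V_N$ is $L$-Lipschitz with $L=L_1/(1-\zeta)$. So are the functions $h$ constructed in the proof of Lemma 1(b). After subtracting their minima, a subsequence converges uniformly as $N\to\infty$, and the limit satisfies $\mathcal Bh\le h+\rho^*$.

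These problems therefore belong to $\mathcal P(L)$. Theorem 2(c) applies whether or not their optimal operation is a steady state.

### 5.2 Disturbance-free plants

The next result shows that the exponent in Corollary 1 is caused by the disturbance. The controller uses Lipschitz envelopes, as in [9], together with the targets of Algorithm 1.

**Theorem 4.** Let $\bar\delta=0$ and $\mathcal S=\mathcal Z$. There is a controller that, given $L$ and $T\ge2$, achieves
$$\operatorname{Reg}(T)\le C(d,L)\,T^{(d-1)/d}\ln^2T$$
on every problem in $\mathcal P(L)$.

**Proof.** We first record a packing bound. Take a sequence of at most $T$ points in a bounded subset of $\mathbb R^d$, and consider the distance from each point to its nearest predecessor. The points for which this distance is at least $\eta$ are $\eta$-separated. So the $j$th largest distance is $O(j^{-1/d})$. As $d\ge2$, the sum of the distances is $O(T^{(d-1)/d})$.

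Put $\Lambda=L+L^2$, $H=2\sqrt nL$ and
$$(Q_kh)(z)=\max\Big\{0,\ \max_{i<k}\big[\ell(z_i)+h(x_{i+1})-\Lambda\|z-z_i\|\big]\Big\}.$$
Let $\mathcal H_k$ be the set of $L$-Lipschitz functions $h:X\to[0,H]$ such that
$$\min_{u\in U(x)}(Q_kh)(x,u)\le h(x)+r_k\quad\text{for all }x\in X.$$
If $r_k\ge\rho^*$, this set contains the bias function normalized to have minimum zero, because $Q_kh\le\ell+h\circ f$.

If $\mathcal H_k$ is empty, apply any admissible input and restart the target rule. Lemma 4 then applies with $\rho=\rho^*$. Otherwise let $h_k$ be the pointwise infimum of $\mathcal H_k$. It belongs to $\mathcal H_k$ by monotonicity of $Q_k$. Apply an input minimizing $(Q_kh_k)(x_k,\cdot)$.

For $k\ge1$, let $d_k=\min_{i<k}\|z_k-z_i\|$. Since $\ell+h_k\circ f$ is $\Lambda$-Lipschitz,
$$\ell(z_k)+h_k(x_{k+1})\le(Q_kh_k)(z_k)+2\Lambda d_k\le h_k(x_k)+r_k+2\Lambda d_k.$$
Within a run the sets $\mathcal H_k$ shrink, so the functions $h_k$ increase. Put $e_k=h_k(x_k)-h_{k-1}(x_k)$ whenever both functions are defined in the same run. Summing over a run gives
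$$\sum(\ell(z_k)-r_k)\le2+H+2\Lambda\sum d_k+\sum e_k,$$
where the term 2 covers step 0 and a restart step.

For an earlier step $j$ of the run, $h_{k-1}(x_k)\ge h_j(x_j)-L\|x_k-x_j\|$. Hence $e_k$ is at most $1+L$ times the distance from $(x_k,h_k(x_k))$ to the nearest earlier such point of the run. These points lie in a bounded subset of $\mathbb R^{n+1}$, and $n+1\le d$. The packing bound therefore makes both sums $O(T^{(d-1)/d})$. Lemma 4 completes the proof. □

## 6 Conclusion

For continuous problems on a known compact invariant set, online learning recovers the known-model min–max average cost without a Lipschitz constant or a disturbance bound. For the Lipschitz class of Corollary 1, reducing the worst-case average loss to $\varepsilon$ takes $\varepsilon^{-(n+m+1)+o(1)}$ steps. At most $\varepsilon^{-(n+m)-o(1)}$ steps are needed without disturbances. No regression method and no amount of disturbed offline data can remove the extra factor over the whole class.

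The guarantees concern accumulated cost and the number of constraint violations. They do not imply input-to-state stability, and constraints not certified in advance may be violated during learning. It remains open to close the factor $\exp(O(\sqrt{\ln T}))$ between the bounds, and to determine how much strict dissipativity improves the exponent.
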